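# How Robust Is the AUC Approach to Combining Biomarkers? Sharp Bounds Under Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarker combinations are often trained on data that contain outliers. Fong, Yin and Huang argued that criteria summing over case–control pairs, such as their Ramp AUC (RAUC), resist outliers better than criteria summing over subjects, and do so without tuning. We determine the size of this advantage and how far RAUC can be improved. We assume that the clean data follow a generalized linear model with an unknown monotone link, that a fraction $\varepsilon\le 1/6$ of each training group is arbitrary, and that criteria are minimized globally with a vanishing ridge penalty. The worst-case large-sample loss of AUC is then exactly $2\kappa$ for RAUC, where $\kappa=(1-\varepsilon)^{-2}-1\approx2\varepsilon$. Shifting the ramp reduces it to $\kappa$, which no method can improve to first order in $\varepsilon$ when the number of markers is unrestricted. In contrast, for $\varepsilon\le0.002$, every criterion that sums continuous monotone losses of the individual scores loses at least $0.3\sqrt\varepsilon$ in some two-marker logistic model, whatever nuisance parameters are minimized out. Taking the best of $K$ losses, each with or without a fitted monotone link, still loses order $\sqrt\varepsilon/\log(2K)$ in a logistic model with $O(\log 2K)$ markers. This order is attained when $\log(2K)\log\log(4K)\le\varepsilon^{-1/2}$. A tuning grid must therefore be exponentially large in $\varepsilon^{-1/2}$ to match RAUC.

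**Keywords:** AUC; biomarker combination; contamination; lower bound; ramp loss; robustness

## 1. Introduction

Several biomarkers usually separate cases from controls better than any one of them does. They are commonly merged into a linear score, which is judged by the area under its ROC curve (AUC) [1]. Assay failures and recording errors can put outliers in the training sample, and one would like the fitted score to work well on the uncontaminated population nonetheless.

Fong, Yin and Huang [2] divide fitting methods into two groups. A *single-indexed* criterion has one term per subject. Examples are logistic regression, the support vector machine, and their robust versions [3, 4]. A *double-indexed* criterion has one term per case–control pair. Examples are the empirical AUC [5] and the RAUC criterion introduced in [2]. Those authors observe that robust single-indexed methods need a parameter that says how strongly the loss is bent, whereas the AUC approach needs none. Their simulations support the robustness of RAUC, but their theorems concern uncontaminated data. It is thus left open whether a well-designed or well-tuned single-indexed loss can be equally robust, and whether any method can be more robust than RAUC.

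The closest earlier results are upper bounds. Kotłowski et al. [6] and Agarwal [7] bound the excess AUC loss by the square root of the excess risk of a suitable single-indexed loss. For a bounded loss, this yields an $O(\sqrt\varepsilon)$ guarantee under a fraction $\varepsilon$ of outliers, but it does not rule out a better loss. Menon et al. [8] and Charoenphakdee et al. [9] show that maximizers of the AUC, and of symmetric surrogates such as the ramp, are unaffected when the two groups are mixed with each other. That protection does not extend to arbitrary outliers. In linear regression, Yohai and Zamar [10] show that a large class of residual-based estimates has maximum bias of order $\sqrt\varepsilon$. We borrow the use of distant leverage points from that literature. There the square root concerns the coefficients, and corresponds to an excess squared error of order $\varepsilon$. Here it concerns the excess loss itself.

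In this paper, we answer both questions in Huber's contamination model [11]. In Section 2, we compute the exact worst-case performance of RAUC, improve it by a factor of two, and show that no further first-order improvement is possible. In Section 3, we prove a square-root lower bound for single-indexed criteria and determine the rate at which tuning reduces it. Section 4 contains concluding remarks. The proofs are in the appendices.

## 2. The Ramp AUC Estimator Under Contamination

Let $P_1$ and $P_0$ be the distributions of the marker vector $X\in\mathbb R^d$ among clean cases and controls. We assume
$$\Pr(Y=1\mid X)=G(\alpha_0+X^T\beta_0)$$
for an unknown nondecreasing $G$. Equivalently, with $\mu=P_1+P_0$, the density $\pi=dP_1/d\mu$ is a nondecreasing function of $x^T\beta_0$. The population is *logistic* if $\operatorname{logit}\pi$ is affine. No condition is placed on the distribution of the markers.

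The training data are independent samples of $n_1$ cases $x_i$ and $n_0$ controls $x'_j$ from
$$(1-\varepsilon)P_1+\varepsilon H_1\quad\text{and}\quad(1-\varepsilon)P_0+\varepsilon H_0,$$
where $H_1$ and $H_0$ are arbitrary. Throughout, $0<\varepsilon\le1/6$, limits are taken as $n=\min(n_1,n_0)\to\infty$, and
$$\kappa=(1-\varepsilon)^{-2}-1=2\varepsilon+O(\varepsilon^2).$$

Let $Z$ be the marker vector of a clean case minus that of an independent clean control, and let $g_0(t)=I(t<0)+\frac12I(t=0)$. One minus the AUC of $\beta$ is $L(\beta)=\mathbb E\,g_0(Z^T\beta)$, which is minimized at $\beta_0$. The *regret* of $\beta$ is
$$R(\beta)=L(\beta)-L(\beta_0).$$
The *worst-case regret* of an estimator $\hat\beta$ is the supremum of $\limsup_n\mathbb E R(\hat\beta)$ over $d$, the clean population, and $(H_1,H_0)$.

The RAUC estimator is a global minimizer of
$$\frac1{n_1n_0}\sum_{i,j}h\{(x_i-x_j')^T\beta\}+\lambda_n\|\beta\|_2^2,\qquad h(t)=(\tfrac12-t)_+-(-\tfrac12-t)_+ .\tag{1}$$
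We take $0<\lambda_n\to0$. In this normalization, that is the penalty range of the consistency theorem in [2]. The *shifted* RAUC estimator replaces $h$ by
$$h^*(t)=h(t-\tfrac12)=(1-t)_+-(-t)_+ .$$
This placement of the ramp is familiar in classification [4, 12]. It is again a difference of two hinge functions, so the algorithm of [2] applies with only the knots changed.

**Theorem 1 (Exact Worst-Case Regret).** *The worst-case regret of the RAUC estimator is $2\kappa$, and that of the shifted RAUC estimator is $\kappa$. Both values are approached by logistic populations with one marker.*

The factor of two arises because $h$ charges a narrowly misordered pair only about one half. RAUC can therefore accommodate distant outliers by misordering clean pairs at half price. The next result shows that, once this is corrected, essentially nothing more can be gained.

**Theorem 2 (Lower Bound for All Methods).** *Let $d\ge2$ and $(2d-1)\varepsilon<1$. For any sample sizes and any estimator, the supremum of $\mathbb ER(\hat\beta)$ over contaminated logistic populations with $d$ markers is at least*
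$$2\varepsilon\Big(1-\frac1d\Big)\frac{1-(2d-1)\varepsilon}{(1-\varepsilon)^2}.$$

With $d=\lceil\varepsilon^{-1/2}\rceil$, the bound is $2\varepsilon-O(\varepsilon^{3/2})$. Shifted RAUC is thus minimax to first order, although it uses neither $\varepsilon$ nor $G$.

## 3. Single-Indexed Methods

A *loss pair* consists of continuous functions $u,v:\mathbb R\to[0,\infty)$, with $u$ nonincreasing and $v$ nondecreasing. Monotonicity says that raising the score of a case, or lowering that of a control, is never penalized. Neither convexity nor boundedness is required. A nonempty family $\mathcal U$ of loss pairs defines the single-indexed criterion
$$Q_n(\beta)=\inf_{\alpha\in\mathbb R,\ (u,v)\in\mathcal U}\Big\{\frac1{n_1}\sum_iu(\alpha+x_i^T\beta)+\frac1{n_0}\sum_jv(\alpha+x_j'^T\beta)\Big\}+\lambda_n\|\beta\|_2^2,\tag{2}$$
where $0\le\lambda_n\to0$. An unweighted average over subjects has this form when the case fraction is fixed.

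A *fit* is any $\hat\beta$ with $Q_n(\hat\beta)\le\inf Q_n+o_p(1)$, with the convention that $\hat\beta=0$ unless $Q_n(\hat\beta)<Q_n(0)$. Some such convention is needed, since otherwise every estimator would be a fit for a constant loss.

Two kinds of family are standard:

- A *fixed loss* has $\mathcal U=\{(u,v)\}$. The logistic, hinge, Bianco–Yohai and truncated hinge losses are of this kind.
- A *loss with fitted link* has $\mathcal U=\{(u\circ m,v\circ m)\}$, where $m$ ranges over all continuous nondecreasing functions on $\mathbb R$.

A bending parameter can either be minimized out in (2) or be tuned by comparing several fits. We treat these in turn.

### 3.1. Nuisance Parameters That Are Minimized Out

**Theorem 3 (Square-Root Lower Bound).** *Let $\varepsilon\le0.002$. For every family $\mathcal U$ there is a contaminated logistic population with two markers on which every fit satisfies*
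$$\Pr\{R(\hat\beta)\ge0.3\sqrt\varepsilon\}\to1 .$$

The family may be infinite-dimensional and may be designed for the given $\varepsilon$. The bound exceeds $2\kappa$ throughout the stated range, so in that range RAUC is strictly more robust than every criterion (2).

The reason is that (2) is concave in the distribution of the data, and a monotone concave function cannot have sharply curved level sets everywhere. At some risk level, it gains only $O(\delta^2)$ by correctly ordering two strata whose risks differ by $\delta$. The AUC gains order $\delta$. Outliers of mass $\varepsilon\asymp\delta^2$ are then enough to reverse the two strata.

### 3.2. Nuisance Parameters That Are Tuned

Different losses are insensitive at different risk levels, so one might hope to escape Theorem 3 by trying many of them. The next bound applies to any rule for choosing among the fits, including one that knows the clean population.

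**Theorem 4 (Lower Bound Under Tuning).** *There is an absolute constant $c>0$ with the following property. Consider any $K\ge1$ criteria, each given by a fixed loss or a loss with fitted link. There is a contaminated logistic population with at most $2\log_2(2K)$ markers on which their fits satisfy*
$$\Pr\Big\{\min_{k\le K}R(\hat\beta_k)\ge\frac{c\sqrt\varepsilon}{\log(2K)}\Big\}\to1 .$$

**Theorem 5 (Matching Upper Bound).** *There is an absolute constant $C$ with the following property. For every $K\ge1$ there are at most $K$ losses with fitted link, not depending on $\varepsilon$ or $d$, such that the fit with the largest empirical AUC has worst-case regret at most*
$$C\Big\{\frac{\sqrt\varepsilon}{\log(2K)}+\varepsilon\log\log(4K)\Big\}.$$

The case $K=1$ of Theorem 5 is the square-root bound of [7]. The two theorems agree up to a constant factor whenever $\log(2K)\log\log(4K)\le\varepsilon^{-1/2}$. A grid of size polynomial in $1/\varepsilon$ therefore gains at most a logarithmic factor. Matching RAUC requires $\log(2K)\ge c'\varepsilon^{-1/2}$ for an absolute constant $c'>0$.

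## 4. Concluding Remarks

The robustness advantage described in [2] is a difference in rate: order $\varepsilon$ for the AUC approach, against order $\sqrt\varepsilon$ for the best single-indexed criterion. RAUC has the optimal rate, and its leading constant can be halved but not reduced further.

These are worst-case statements about global minimizers. The examples have finite support, and those for Theorems 1, 3 and 4 use distant outliers. Our constant $0.3$ is not sharp, and it gives no separation at the 5% contamination simulated in [2]. Theorems 3 and 4 do not cover methods that weight subjects by their marker values, or that select a loss from an infinite family by a rule other than minimization. Theorem 2 does cover them. We do not know whether the dependence on $K$ in Theorem 4 persists when the number of markers is fixed.

## Appendix A: Proofs of Theorems 1 and 2

We use two standard facts. For $g=g_0$, the first is the regret identity of [13].

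**Lemma 1.** *If $g$ is bounded and measurable with $g(t)+g(-t)=1$, then*
$$\mathbb E\,g(Z^T\beta)=L(\beta_0)+\iint g\{(x-x')^T\beta\}\,\{\pi(x)-\pi(x')\}_+\,\mu(dx)\mu(dx').$$

*Proof.* Write $\pi=\pi(x)$ and $\pi'=\pi(x')$. The density of a clean pair is
$$\pi(1-\pi')=\min\{\pi(1-\pi'),\pi'(1-\pi)\}+(\pi-\pi')_+ .$$
The first term is symmetric in $(x,x')$, so it contributes half its total mass for every $g$ and $\beta$. The second contributes nothing when $g=g_0$ and $\beta=\beta_0$, which identifies the constant. ∎

In particular, for a discrete population,
$$R(\beta)=\sum_{x,x'}g_0\{(x-x')^T\beta\}\,\{P_1(x)P_0(x')-P_1(x')P_0(x)\}_+ .\tag{3}$$

**Lemma 2.** *In either training sample, the average of $g(x^T\beta)$ converges in probability to its expectation, uniformly over $\beta$ and monotone $g:\mathbb R\to[0,1]$. The same holds for the average of $g\{(x_i-x_j')^T\beta\}$ over pairs.*

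*Proof.* Empirical frequencies of half-spaces converge uniformly [14], and $g$ is a mixture of indicators of half-lines, allowing the empty set and $\mathbb R$. For pairs, apply this to one sample at a time. ∎

### Proof of Theorem 1

*Upper bounds.* Let $g$ be $h$ or $h^*$. Its risk under the training distributions, divided by $(1-\varepsilon)^2$, is
$$\mathbb E\,g(Z^T\beta)+\kappa\,\mathbb E\,g(\tilde Z^T\beta),\tag{4}$$
where $\tilde Z$ is the difference in a pair that contains an outlier. The penalty vanishes at each fixed $\beta$, so by Lemma 2, $\hat\beta$ minimizes (4) up to $o_p(1)$. The second term lies in $[0,\kappa]$. Hence the clean $g$-risk of $\hat\beta$ is within $\kappa+o_p(1)$ of its infimum.

For $g=h$, the clean risk of $t\beta_0$ tends to $L(\beta_0)$ as $t\to\infty$. Since $g_0\le2h$, Lemma 1 gives $R(\hat\beta)\le2\kappa+o_p(1)$.

For $g=h^*$, put $q=\Pr(Z=0)$. Since $h^*(t)\ge I(t\le0)$, the clean risk of $\beta$ is at least $L(\beta)+q/2$. Choose a vector $b$ with $\Pr(Z^Tb=0,\,Z\ne0)=0$, which holds for almost every $b$. The average of the clean risks of $t^2\beta_0+tb$ and $t^2\beta_0-tb$ tends to $L(\beta_0)+q/2$. Thus $R(\hat\beta)\le\kappa+o_p(1)$. As $R$ is bounded, both bounds carry over to expectations.

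*Lower bounds.* Take one marker with clean values in $\{0,1\}$ and
$$P_1(1)=P_0(0)=\tfrac12+\delta,\qquad 0<\delta<\kappa<\tfrac12 .$$
This population is logistic, $L(\beta_0)=\frac12-\delta$, and $R(\beta)=2\delta$ for $\beta<0$. Put the outlying cases at $-M$ and the outlying controls at $M+1$, with $M\ge2$. Then $\tilde Z\le-M$.

For $g=h$, the value of (4) at $\beta=-1/M$ is $\frac12+2\delta/M$. For $\beta\ge0$ we have $h(\beta)\in[0,\frac12]$, and (4) is at least
$$\tfrac12-\delta+2\delta h(\beta)+\kappa\{1-h(\beta)\}\ \ge\ \tfrac12+\min(\kappa-\delta,\kappa/2).$$
For large $M$, therefore, $\Pr(\hat\beta<0)\to1$. Letting $\delta\uparrow\kappa$ gives regret $2\kappa$.

For $g=h^*$, the value of (4) at $\beta=-1$ is $\frac12+\delta+q/2$. For $\beta\ge0$ it is at least $\frac12-\delta+q/2+\kappa$. So $\Pr(\hat\beta<0)\to1$ if $2\delta<\kappa$, and letting $\delta\uparrow\kappa/2$ gives regret $\kappa$. ∎

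### Proof of Theorem 2

Let $e_1,\dots,e_d$ be the coordinate vectors. Let the training distribution of the cases put mass $\varepsilon$ at each $e_j$, mass $(1-1/d)\varepsilon$ at each $-e_j$, and mass $w=1-(2d-1)\varepsilon$ at $0$. Let that of the controls be its reflection through $0$.

For each $k\le d$ and small $\zeta>0$, this same pair of distributions arises from a clean population by taking $H_1$ to have mass $1-\zeta$ at $e_k$ and $\zeta$ at $0$, and $H_0$ to be its reflection. The resulting $P_1$ and $P_0$ are reflections of each other and are positive on all $2d+1$ points. So $\log(P_1/P_0)$ is odd, hence linear on these points, and the population is logistic.

Let $R_k$ be the regret in population $k$, and let $z_j=g_0(-\beta_j)$. Keeping in (3) only the pairs that contain $0$, we get
$$R_k(\beta)\ge\frac{2\varepsilon w}{(1-\varepsilon)^2}\Big\{\Big(1-\frac1d\Big)z_k+\frac1d\sum_{j\ne k}(1-z_j)\Big\}-O(\zeta),$$
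uniformly in $\beta$. The expression in braces has average $1-1/d$ over $k$, for every $\beta$. The distribution of $\hat\beta$ does not depend on $k$ or $\zeta$. Take expectations, average over $k$, and let $\zeta\to0$. ∎

## Appendix B: Proofs of Theorems 3, 4 and 5

### Proof of Theorem 3

For $(a,b)\in[0,1]^2$, define
$$V(a,b)=\inf_{s\in\mathbb R,\ (u,v)\in\mathcal U}\{a\,u(s)+(1-a)u(\infty)+b\,v(s)+(1-b)v(-\infty)\}.$$
This is the best value of the criterion when case mass $a$ and control mass $b$ share one score and everyone else is placed ideally. As an infimum of nondecreasing affine functions, $V$ is concave, nondecreasing and upper semicontinuous. Also $V(1,1)=Q_n(0)$. Put $\gamma=V(\frac34,\frac34)$.

*Step 1: a level curve.* Suppose first that $\gamma<V(1,1)$. For $|t|\le\frac18$, let $\varphi(t)$ be the smallest $y$ for which $(y+t,y-t)$ lies in the closed convex set $\{V\ge\gamma\}$. The value $y=\frac34+|t|$ qualifies, so $\varphi$ is well defined, and it is convex. By concavity, $V(y,y)$ is strictly increasing on $[0,\frac34]$, so $\varphi(0)=\frac34$.

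By convexity, $\varphi$ is nondecreasing on $[0,\frac18]$ or nonincreasing on $[-\frac18,0]$. Exchanging cases with controls, and reversing the signs of markers and scores, interchanges these alternatives. We may therefore assume the first. Monotonicity of $V$ then gives
$$0\le\varphi(t')-\varphi(t)\le t'-t\qquad(0\le t\le t'\le\tfrac18).$$

If instead $\gamma=V(1,1)$, set $\varphi(t)=\frac34+t$.

In both cases, the points
$$p(t)=(a(t),b(t))=(\varphi(t)+t,\ \varphi(t)-t),\qquad0\le t\le\tfrac18,$$
satisfy $V\{p(t)\}\ge\gamma$. Moreover, $a$ is nondecreasing with values in $[\frac34,1]$, and $b$ is nonincreasing with values in $[\frac58,\frac34]$.

*Step 2: a nearly straight piece.* Let $\delta=\sqrt\varepsilon/2$ and $k=\lfloor1/(8\delta)\rfloor$. The second differences of $\varphi$ with step $\delta$ at $\delta,2\delta,\dots,(k-1)\delta$ telescope to at most $\delta$. So at one of these points $t$,
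$$\frac{\varphi(t-\delta)+\varphi(t+\delta)}2-\varphi(t)\le\frac{\delta}{2(k-1)}\le\frac{\varepsilon}{1-8\sqrt\varepsilon}<1.56\,\varepsilon .$$
Write $p^\pm=(a^\pm,b^\pm)=p(t\pm\delta)$ and $r=(1-2.5\varepsilon)(p^-+p^+)/2$. Since $2.5\cdot\frac58>1.56$, both coordinates of $r$ are strictly smaller than those of $p(t)$. By the minimality of $\varphi(t)$,
$$V(r)<\gamma\quad\text{if }\gamma<V(1,1).\tag{5}$$

*Step 3: the population.* Define the training distributions as follows.

| Location | Case mass | Control mass |
|---|---|---|
| $(\pm1,0)$ | $(1-2.5\varepsilon)a^\pm/2$ | $(1-2.5\varepsilon)b^\pm/2$ |
| $(-M,-1)$, outliers | $\varepsilon$ | $0$ |
| $(M,1)$, outliers | $0$ | $\varepsilon$ |
| $(0,1)$ | the rest, at least $1.5\varepsilon$ | $0$ |
| $(0,-1)$ | $0$ | the rest, at least $\frac14-\varepsilon$ |

The clean population consists of the non-outliers, with masses divided by $1-\varepsilon$. To make it logistic, write its log likelihood ratios at $(\pm1,0)$ as $A\pm B$. Redistribute each group between $(0,1)$ and $(0,-1)$ so that the log likelihood ratios there are $A\pm T$. This amounts to two linear equations, which have a positive solution for large $T$. The mass that is moved tends to zero as $T\to\infty$.

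Suppose $\gamma<V(1,1)$. By (5), there are $s$ and $(u,v)$ for which the expression defining $V(r)$ is below $\gamma$. Take $\alpha=s$ and $\beta^*=(-\xi,\xi^{-1})$. Choose first $\xi>0$ small, then $M$ large, and then $T$ large. The two strata $(\pm1,0)$ have scores near $s$. Apart from the moved mass, all other cases have very high scores and all other controls very low ones. By continuity, the training risk of $(\alpha,\beta^*,u,v)$ is below $\gamma$. Hence, for some $\gamma'<\gamma$,
$$\Pr\{\inf Q_n\le\gamma'\}\to1.\tag{6}$$
If $\gamma=V(1,1)$, take $M=2$ and $T$ large.

*Step 4: correctly ordered strata cost at least $\gamma$.* Form four blocks of sample mass. A block of weight $w$ and type $(a,b)$ contains case mass $wa$ and control mass $wb$.

- Each stratum $(\pm1,0)$ supplies a block of weight $(1-2.6\varepsilon)/2$ and type $p^\pm$.
- The outlying cases and the controls at $(0,-1)$ supply a block of weight $1.3\varepsilon$ and type $(\frac34,\frac34)$.
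- The cases at $(0,1)$ and the outlying controls supply another block of that weight and type.

The weights sum to one. Each required mass is strictly smaller than the corresponding training mass, so the sample contains the blocks with probability tending to one.

Now let $\beta_1\ge0$, and let $\alpha$, $\beta_2$ and $(u,v)$ be arbitrary. In each block, the case score is at most the control score. With $s$ between the two, the cases of that block cost at least $u(s)$ and its controls at least $v(s)$. The unassigned cases have total mass $\sum w(1-a)$ and cost at least $u(\infty)$. The unassigned controls have total mass $\sum w(1-b)$ and cost at least $v(-\infty)$. Summing, we obtain
$$Q_n(\beta)\ge\sum wV(a,b)\ge\gamma\qquad\text{for all }\beta\text{ with }\beta_1\ge0 .$$
If $\gamma<V(1,1)$, this and (6) show that $\hat\beta_1<0$ with probability tending to one. If $\gamma=V(1,1)=Q_n(0)$, then with probability tending to one either $\hat\beta_1<0$ or $\hat\beta=0$.

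*Step 5: the regret.* We have
$$a^+b^--a^-b^+=(a^+-a^-)b^-+a^-(b^--b^+)\ge\tfrac58\cdot4\delta .$$
If $\beta_1<0$, the pair of strata in (3) therefore gives
$$R(\beta)\ge\Big(\frac{1-2.5\varepsilon}{1-\varepsilon}\Big)^2\frac{5\delta}8\ge0.3\sqrt\varepsilon .$$
For $\beta=0$, the pairs containing the point $x'=(0,-1)$ give
$$R(0)\ge\tfrac12\{P_0(x')-P_1(x')\}>0.1>0.3\sqrt\varepsilon. \qquad ∎$$

### Proof of Theorem 4

Contamination at a lower level is a special case of contamination at a higher one. After adjusting $c$, we may thus assume $\varepsilon\le0.0005$. Set
$$J=\lfloor\log_2K\rfloor+1,\qquad N=\lceil2/\sqrt\varepsilon\rceil,\qquad\delta=\frac1{2N},\qquad\eta=\frac{4\varepsilon}{1-\varepsilon}.$$
Then $\delta\ge\sqrt\varepsilon/5\ge2\eta$. Let $\Theta=\{1+\delta,1+3\delta,\dots,2-\delta\}$, a set of $N$ likelihood ratios.

*Step 1: each loss resolves few ratios.* Fix one of the $K$ underlying loss pairs. Subtract constants so that $u(\infty)=v(-\infty)=0$, and let
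$$F(\theta)=\inf_s\{\theta u(s)+v(s)\},\qquad\theta\ge0 .$$
This function is nonnegative, nondecreasing and concave. If $F(1)=0$, then $Q_n(0)=0$ and the fit is $0$. We return to that case in Step 4, and now assume $F(1)>0$.

For $\theta\in\Theta$, define
$$S(\theta)=\inf_{s\le s'}\big\{(\theta-\delta+\eta)u(s)+v(s)+(\theta+\delta)u(s')+(1+\eta)v(s')\big\}.$$
Call $\theta$ *resolved* if $S(\theta)\le2F(\theta)$. For $s\le s'$ we have $u(s)+v(s')\ge\frac12\{u(s)+u(s')+v(s)+v(s')\}$. Since $\theta+\delta\le2$ and $\eta\ge4\varepsilon$, it follows that
$$S(\theta)\ge(1+\varepsilon)\{F(\theta-\delta)+F(\theta+\delta)\}.$$
A resolved $\theta$ therefore satisfies
$$2F(\theta)-F(\theta-\delta)-F(\theta+\delta)\ge2\varepsilon F(1).$$
By concavity and monotonicity, the left sides are nonnegative and their sum over $\Theta$ is at most $F(1+\delta)-F(1)\le\delta F(1)$. The resolved fraction of $\Theta$ is thus at most $\delta/(2\varepsilon N)\le1/16$.

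Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\Theta$. A given loss resolves at least half of them with probability at most $2^J16^{-J/2}=2^{-J}<1/K$. So we can fix $\theta_1,\dots,\theta_J$ such that every loss with $F(1)>0$ leaves at least half of them unresolved.

*Step 2: the population.* Let $e_1,f_1,\dots,e_J,f_J$ be the coordinate vectors of $\mathbb R^{2J}$. Cluster $j$ has two strata, at $e_j\pm f_j$, with
$$P_1(e_j\pm f_j)=\frac{\theta_j\pm\delta}{4J},\qquad P_0(e_j\pm f_j)=\frac1{4J}.$$
The remaining clean mass is at the origin, where the likelihood ratio lies in $(0,1)$. These $2J+1$ points are affinely independent, so the population is logistic. Let $H_1$ be uniform on the points $e_j-Mf_j$, and $H_0$ uniform on the points $e_j+Mf_j$.

Call $f_j^T\beta$ the *slope* of cluster $j$. Measure the training risk in units of $(1-\varepsilon)/(4J)$, so that each outlying point has mass $\eta$. By monotonicity, with or without a link:

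- a cluster with nonnegative slope costs at least $S(\theta_j)$, outliers included;
- a cluster with negative slope costs at least $2F(\theta_j)$.

*Step 3: unresolved clusters are reversed.* We show that, for large $M$, giving an unresolved cluster a nonnegative slope makes the training risk exceed its infimum by at least a fixed positive amount.

For a fixed loss, change only the two coefficients of that cluster. Give it slope $-M^{-1/2}$, and center it at a score that nearly attains $F(\theta_j)$. For large $M$, its cost is then as close to $2F(\theta_j)$ as we wish, and $2F(\theta_j)<S(\theta_j)$. There are finitely many losses and clusters, so one $M$ serves for all of them.

For a loss with fitted link, it suffices to show that one can simultaneously approach the minimal cost at the origin and the cost $\min\{S(\theta_j),2F(\theta_j)\}$ in every cluster. Take $M>3J$. Give the origin score $0$. Center cluster $j$ at $3i$, where $i$ is the rank of $\theta_j$ among the distinct values of $\theta_1,\dots,\theta_J$. We group the scores into pools, on each of which the link will be constant. The origin forms one pool.

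- Give an unresolved cluster slope $-1$. Its two strata form the pool $[3i-1,3i+1]$, with case-to-control ratio $\theta_j$. Its outlying cases lie above all pools, and its outlying controls lie below all pools.
- Give a resolved cluster slope $1/M$. Its outlying cases and lower stratum form the pool $[3i-1,3i-1/M]$, with ratio $\theta_j-\delta+\eta$. Its upper stratum and outlying controls form the pool $[3i+1/M,3i+1]$, with ratio $(\theta_j+\delta)/(1+\eta)$.

Since $2\eta\le\delta$, these last two ratios lie in $[\theta_j-\delta,\theta_j]$ and $[\theta_j,\theta_j+\delta]$ respectively. The ratios of all pools are therefore nondecreasing from left to right.

On a pool with ratio $\rho$, let $m$ equal the largest minimizer of $\rho u+v$ over $[-T,T]$. This value is nondecreasing in $\rho$ because $u$ is nonincreasing. Put $m=T$ and $m=-T$ at the outliers above and below the pools, and interpolate linearly. As $T\to\infty$, those outliers cost nothing in the limit and every pool approaches its minimal cost. This gives the required costs.

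*Step 4: the regret.* The support is finite and the losses are nonnegative. So the empirical risk equals the training risk times $1+o_p(1)$, uniformly in all parameters, and every fit minimizes the training risk up to $o_p(1)$. By Step 3, with probability tending to one, each fit either equals $0$ or has negative slope in at least $J/2$ clusters.

By (3), a reversed cluster contributes $2\delta/(4J)^2$ to the regret, and a tied cluster contributes half as much. In both cases,
$$R(\hat\beta_k)\ge\frac{\delta}{16J}\ge\frac{\sqrt\varepsilon}{80\log_2(2K)}. \qquad ∎$$

### Proof of Theorem 5

*Step 1: proper losses.* For a continuous probability distribution $W$ on $[0,1]$, define, as in [15],
$$u(s)=\int(1-t)I(t>s)\,W(dt),\qquad v(s)=\int t\,I(t\le s)\,W(dt).$$
Then $\sup u+\sup v=1$. For $p\in[0,1]$, the quantity $\pi u(p)+(1-\pi)v(p)$ exceeds its minimum, attained at $p=\pi$, by
$$D(\pi,p)=\int_{t\text{ between }\pi\text{ and }p}|\pi-t|\,W(dt).$$

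Fit this loss with a link. Let $p(x)$ be the fitted value, clipped to $[0,1]$, for a link and intercept that attain the infimum in (2) up to $o(1)$. The true $\pi$ is a pointwise limit of continuous nondecreasing functions of $x^T\beta_0$, and the outliers contribute between $0$ and $\varepsilon$ to any training risk. Lemma 2 therefore gives
$$\int D(\pi,p)\,d\mu\le\frac{\varepsilon}{1-\varepsilon}+o_p(1).\tag{7}$$

Let $\nu$ be the distribution of $\pi$ under the probability measure $\mu/2$. Write $\Delta(x)=|p(x)-\pi(x)|$ and $B_x=[\pi(x)-2\Delta(x),\pi(x)+2\Delta(x)]$. A pair contributes to the regret in Lemma 1 only if $\pi(x)>\pi(x')$ and $p(x)\le p(x')$. In that case $\pi(x)-\pi(x')\le2\max\{\Delta(x),\Delta(x')\}$. Charging the pair to its member with the larger error gives
$$R(\hat\beta)\le4\int\Delta(x)\,\nu(B_x)\,\mu(dx).\tag{8}$$

*Step 2: a short list of distributions $W$.* We use an adaptive partition in the manner of [16]. Fix an integer $J\ge1$. For a dyadic interval $I\subseteq[0,1]$, let $q(I)$ be the $\nu$-mass within distance $24|I|$ of $I$. At each dyadic level, $\sum_Iq(I)\le50$.

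Starting from $[0,1]$, bisect $I$ whenever $q(I)^2|I|>J^{-3}$. Let $\mathcal T$ be the resulting tree. The number of intervals of length $2^{-k}$ that are bisected is at most
$$\min\{2^k,\ 50J^{3/2}2^{-k/2}\},$$
and it is zero when $2^k\ge J^3$. So $\mathcal T$ has $O(J)$ nodes and at most $\ell=3\log_2J+2$ levels.

Give each node the integer weight $w_I=1+\lfloor Jq(I)/\ell\rfloor$. Then $\sum_Iw_I\le C_0J$ for an absolute integer constant $C_0$. Let $W$ be the mixture of the uniform distributions on the nodes, with weights proportional to $w_I$.

There are at most $2^{C_0J+1}$ trees of this kind with at most $C_0J$ nodes. Each has at most $2^{C_0J}$ assignments of positive integer weights with sum at most $C_0J$. Hence $W$ belongs to a list of at most $2^{2C_0J+1}$ distributions that does not depend on the population.

*Step 3: a pointwise bound.* Fix $x$ with $\Delta=\Delta(x)>0$. The half of the segment from $\pi(x)$ to $p(x)$ that is farther from $\pi(x)$ contains a dyadic interval $I_0$ with $\Delta/8<|I_0|\le\Delta/4$. Thus $D\ge\Delta W(I_0)/2$. Every point of $B_x$ is within distance $3\Delta<24|I_0|$ of $I_0$, so $\nu(B_x)\le q(I)$ for every dyadic $I\supseteq I_0$.

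If $I_0\in\mathcal T$, then $W(I_0)\ge q(I_0)/(C_0\ell)$, and so
$$\Delta\,\nu(B_x)\le2C_0\ell D .$$
Otherwise $I_0$ lies inside a leaf $I$, and $W(I_0)\ge|I_0|/(C_0J|I|)$. Hence $D\ge\Delta^2/(16C_0J|I|)$. As $I$ was not bisected,
$$\{\Delta\,\nu(B_x)\}^2\le\frac{\Delta^2}{J^3|I|}\le\frac{16C_0D}{J^2}.$$
Insert these two bounds in (8), and apply the Cauchy–Schwarz inequality and (7). For an absolute constant $C_1$, the fit that uses this $W$ satisfies
$$R(\hat\beta)\le C_1\big(\sqrt\varepsilon/J+\ell\varepsilon\big)+o_p(1).$$

*Step 4: selection.* Take the largest $J$ with $2^{2C_0J+1}\le K$, so that $J\asymp\log(2K)$ and $\ell=O\{\log\log(4K)\}$. If there is no such $J\ge1$, then $K$ is bounded by an absolute constant, and we use only the uniform $W$. In that case $D=\Delta^2/2$, and (7) and (8) give regret $O(\sqrt\varepsilon)$.

Finally, apply Lemma 2 and (4) with $g=g_0$. The fit with the largest empirical AUC has regret at most $\kappa+o_p(1)$ above that of the best fit in the list. Since $\kappa=O(\varepsilon)$ and $R$ is bounded, the theorem follows. ∎
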